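# A universal high-frequency firing-rate response for cable neurons with a point-like exponential spike current

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast firing-rate response is derived for a spatially extended neuron that is passive except for an exponential spike current at one point of a cable, with no lumped capacitance at that point. For continuously differentiable additive input, every spike is proved to have the same self-similar onset. For Gaussian background noise, finite trials and a reset that leaves the synaptic potential intact, the relative rate modulation at high frequency is then shown to approach $\hat W/[(1-\ln 2)\Delta]$. Here $\hat W$ is the passive voltage modulation at the initiation site and $\Delta$ is the slope factor of the spike current. This gain is $3.26$ times the isopotential value and depends on neither morphology nor noise strength. On a long dendrite with filtered, current-based synaptic drive, an upward step in presynaptic rates changes the smoothed firing rate as $t^2$ through the voltage mean and as $t^{5/2}$ through the variance, both with universal coefficients.

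## I. Introduction

Populations of cortical neurons follow inputs far faster than their membrane time constant [1,2]. In isopotential models this ability is limited by the spike-generating current. For a current proportional to $e^{V/\Delta}$, Fourcaud-Trocmé et al. [3] found a high-frequency law that can be written

$$\hat r/\bar r\sim \hat W/\Delta, \tag{1}$$

where $\bar r$ is the mean rate, $\hat r$ is its modulation, and $\hat W$ is the voltage modulation that the stimulus would produce in the passive cell. Variance and conductance modulations were treated subsequently [4,5].

Much less is known for neurons with spatial structure. The effects of dendritic load and of an axonal initiation site have been studied by simulation [6,7], by resistive-coupling arguments [8] and by reduction to one or two compartments [9,10]. Gowers and Richardson [11] solved a cable model with distributed synaptic noise in the upcrossing approximation. They found a response decaying only as $1/\sqrt{i\omega}$, which corresponds to a step response growing as $t^{1/2}$. Their model has no spike current, and they closed by asking what happens when spike generation and stochastic spatiotemporal integration act together.

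Here that question is answered for additive synaptic drive and an exponential current concentrated at one point of a cable. We first show that all spikes have the same onset (Theorem 1). Under the noise and reset assumptions of Sec. II, we then show that Eq. (1) holds on finite trials with $\Delta$ replaced by $(1-\ln2)\Delta$ (Theorem 2). Finally, we obtain the short-time response of the dendrite of Ref. [11] to an upward step in presynaptic rates, including the variance contribution (Theorem 3).

The proofs use similarity variables and a monotone energy in the manner of Giga and Kohn [12], together with the adjoint method of phase-response theory [13]. Logarithmic blow-up rates for related deterministic problems were found in Refs. [14,15]. The firing-rate problem requires more: convergence for arbitrary non-monotone forcing, with bounds that can be averaged over the noise, and the exact sensitivity of the blow-up time.

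## II. Model

The main example is the infinite dendrite of Ref. [11], with a fixed effective time constant $\tau_v$, fixed driving forces $\mathcal E_{\rm s}$ and a spike current at $x=0$:

$$\begin{aligned}\partial_tV&=-V/\tau_v+D\partial_x^2V+\mathcal E_{\rm e}H_{\rm e}+\mathcal E_{\rm i}H_{\rm i}+J\delta(x)e^{V/\Delta},\\ \tau_{\rm s}\partial_tH_{\rm s}&=\alpha_{\rm s}-H_{\rm s}+\sqrt{\alpha_{\rm s}\lambda_{\rm s}}\,\eta_{\rm s}(x,t).\end{aligned}\tag{2}$$

Here ${\rm s}={\rm e},{\rm i}$ labels excitation and inhibition, and the $\eta_{\rm s}$ are independent space-time white noises.

For any passive morphology, let $W(t)$ be the voltage that the input would produce at the initiation site without the spike current. Measure voltage in units of $\Delta$. On an interspike interval starting at time $a$, the voltage at the site obeys

$$V(t)=U(t)+\int_a^tK(t-s)e^{V(s)}ds, \tag{3}$$

where $U$ is $W$ plus any afterpotentials and $K$ is proportional to the Green's function at the site. A shift of the voltage origin normalises $K$.

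**(K)** *The kernel is nonincreasing, and $K(t)=\kappa(t)/(2\sqrt t)$ with $\kappa\in C^1[0,\infty)$, $\kappa>0$ and $\kappa(0)=1$.*

For Eq. (2), $\kappa=e^{-t/\tau_v}$. On a finite passive tree $K$ is a positive mixture of decaying exponentials. If the cables meeting at the site are uniform and share a time constant, the rest of the cell alters $\kappa$ only by terms that vanish to all orders at $t=0$ [16]. Condition (K) therefore covers an axonal site at any positive distance from the soma. It excludes a lumped capacitance at the site itself.

A trial occupies $[0,L]$ and starts at $a_0=0$. The $n$th spike time $t_n$ is the blow-up time of Eq. (3) with

$$a=a_{n-1},\qquad U(t)=W(t)+\sum_{j<n}\psi(t-t_j),$$

and $a_n=t_n+\tau_r$. The refractory period $\tau_r$ is positive and $\psi$ is any $C^1$ function. A spike thus replaces its own depolarisation by a stereotyped afterpotential, while the synaptic potential continues to be integrated.

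**(G)** *The background $W$ is a deterministic $C^1$ function plus a stationary Gaussian process with $C^1$ paths and spectral density at least $C^{-1}e^{-C\sqrt{|\omega|}}$ for some $C$.*

The lower bound allows for noise that reaches the site through a length of cable. For Eq. (2) at constant rates the spectral density is comparable to $(1+|\omega|)^{-7/2}$, so (G) holds. Under (K) and (G) the expected spike count has a density $r(t)$, the firing rate (Appendix C).

## III. Spike-onset properties

The first result is deterministic. Write

$$\gamma=\frac1{1-\ln2}=3.2589\ldots$$

**Theorem 1.** *Assume (K). Let $a=0$, $U\in C^1[0,L]$ and $\Lambda=1+\|U\|_\infty+\|U'\|_\infty$. Suppose that the solution of Eq. (3) blows up at $T=T(U)<L$. The following hold with $C$ depending only on $K$ and $L$.*

*(a) For $0\le t<T$,*
$$\big|V(t)+\tfrac12\ln(T-t)\big|\le C\Lambda\,(1-t/T)^{1/8}.$$

*(b) There is a positive, absolutely continuous function $z$ on $[0,T]$ such that*
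$$T(U+w)=T-\int_0^Tz\,w\,dt+o(\|w\|_\infty)$$
*as $w\in C^1$ tends to zero uniformly with $w'$ bounded. Its final value is $z(T)=\gamma$.*

*(c) $\|z\|_1\ge e^{-C\Lambda}$ and $\|z\|_\infty+\|z'\|_1\le e^{C\Lambda}\|z\|_1$.*

The proof is in Appendices A and B. The constant arises as follows. In the logarithmic time $-\ln(T-t)$, the equation for $z$ describes a random walk with mean step $2-2\ln2$, and the voltage grows with slope $1/2$. The value $z(T)$ is the reciprocal of the product of these two numbers. For an isopotential neuron both numbers equal one.

## IV. Firing-rate response

Physical voltage units are restored in this section. Consider first a weak additive sinusoidal stimulus, applied anywhere on the cell, that changes $W$ by $\hat We^{i\omega t}$. The amplitude $\hat W$ is the stimulus amplitude times a passive transfer impedance. For a smooth window $\chi$ with compact support in $(0,L)$, define

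$$\bar r=\int\chi\,r\,dt,\qquad \hat r(\omega)=\hat W\,\frac{d}{d\epsilon}\Big\langle\sum_n\chi(t_n)e^{-i\omega t_n}\Big\rangle\Big|_{\epsilon=0}.$$

The spike times are those for the input $W+\epsilon e^{i\omega t}$. As usual, the complex derivative means the derivative for $\cos\omega t$ plus $i$ times that for $\sin\omega t$.

**Theorem 2.** *For the model of Sec. II under (K) and (G), the response $\hat r(\omega)$ exists. As $\omega\to\infty$ with $L$ and $\chi$ fixed,*

$$\frac{\hat r(\omega)}{\hat W}\longrightarrow\frac{\bar r}{(1-\ln2)\,\Delta}. \tag{4}$$

The proof is in Appendix C. The rate ends up in phase with the passive voltage at the initiation site. For Eq. (2) the response therefore decays as $(i\omega)^{-1/2}$ for current injected at the site, as $(i\omega)^{-1}$ for spatially uniform current, and as $(i\omega)^{-2}$ for modulation of the mean synaptic drive.

A change of presynaptic rate also alters the noise intensity, and this is the source of the slow decay found in Ref. [11]. Let the rates in Eq. (2) increase by $\delta\alpha_{\rm s}\ge0$ at time $t_0$. The steps need not be small. The mean and variance of $W$ increase by $\mu$ and $\nu$, where

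$$\begin{aligned}\mu(t_0+t)&=\frac{t^2}2\sum_{\rm s}\frac{\mathcal E_{\rm s}\delta\alpha_{\rm s}}{\tau_{\rm s}}+O(t^3),\\ \nu(t_0+t)&\sim\frac{8(\sqrt2-1)}{15\sqrt{\pi D}}\,t^{5/2}\sum_{\rm s}\frac{\mathcal E_{\rm s}^2\lambda_{\rm s}\delta\alpha_{\rm s}}{\tau_{\rm s}^2}.\end{aligned}\tag{5}$$

**Theorem 3.** *Consider Eq. (2) with the reset of Sec. II. Let $t_0\in(0,L)$ be a Lebesgue point of the unperturbed rate $r$, as almost every time is. Take $\chi\in C_c^\infty(0,1)$, and put $\chi_\varepsilon(t)=\chi((t-t_0)/\varepsilon)$ and $\mu_\varepsilon=\sup_{[t_0,t_0+\varepsilon]}|\mu|$. As $\varepsilon\to0$,*

$$\int\chi_\varepsilon\,(r_{\rm step}-r)\,dt=r(t_0)\int\chi_\varepsilon\Big(\gamma\frac{\mu}{\Delta}+\beta\frac{\nu}{\Delta^2}\Big)dt+o\big(\varepsilon\mu_\varepsilon+\varepsilon^{7/2}\big). \tag{6}$$

*The number $\beta$, given by Eq. (D2), is independent of all model parameters and satisfies $\gamma/2<\beta<\infty$.*

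The proof is in Appendix D. The variance term, which dominates in the upcrossing approximation, is here generically smaller than the mean term. For a balanced step, with $\sum_{\rm s}\mathcal E_{\rm s}\delta\alpha_{\rm s}/\tau_{\rm s}=0$, the variance term leads and is positive. Its exponent $5/2$ is half a power below the $t^3$ growth of the variance in an isopotential cell. In this sense the dendritic advantage identified in Ref. [11] survives spike generation.

## V. Discussion

At high frequency, a point-like exponential current on a cable acts as if its slope factor were $0.307\,\Delta$. A current with $\Delta=5$ mV gives the gain, per unit passive voltage, of an isopotential model with $\Delta\approx1.5$ mV. The factor does not grow as the initiation site moves away from the soma, because position enters Eq. (4) only through $\bar r$ and $\hat W$. This is consistent with the weak dependence on position seen in the simulations of Ref. [7].

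The model idealises the spike current as point-like, instantaneous and unsaturating. In a real cell the results can apply only at frequencies that do not resolve the length of the channel cluster or its activation time. The frequency at which the asymptote is reached has not been estimated here.

The synapses are current-based. Modulating the mean conductance introduces a logarithmic factor in the isopotential model [5] and may do so on a cable. A reset that erases the synaptic potential is not covered. Theorem 2 takes $\omega\to\infty$ at fixed trial length, and the variance contribution has been obtained for steps but not for sustained oscillations.

## APPENDIX A. Self-similar spike onset

Write $g=e^V$ and $u=T-t$, and let $*$ denote convolution from time zero. Constants $C$ depend only on $K$ and $L$, and $M$ denotes a quantity of the form $e^{C\Lambda}$. Both may change from line to line.

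We use the following standard facts [17,18]. Equation (3) has a unique continuous solution on a maximal interval $[0,T)$, and the solution is unbounded if $T<L$. It increases with $U$. It depends continuously on $U$ on compact subintervals, so $T$ is lower semicontinuous. It is $C^1$ on $(0,T)$, with $V'=O(t^{-1/2})$ at zero and

$$V'=U'+g(0)K+K*g'. \tag{A1}$$

### A priori bounds

For $t<t'\le T$ let $A(t)=\int_0^tK(t'-s)g(s)ds$. Since $K$ is nonincreasing, $V\ge U+A$, and hence $A'\ge K(t'-t)e^{U+A}$. Integration gives

$$1\ge e^{-A(t)}\ge\int_t^{t'}K(t'-s)e^{U(s)}ds. \tag{A2}$$

From now on take $t'=T$, so that $A(t)\le C\Lambda-\frac12\ln u$. Then

$$\int_0^Tg\,dt\le C\int_0^T\sqrt u\,dA\le C\Lambda,\qquad\int_0^T(V-U)^2dt\le C\Lambda^2. \tag{A3}$$

The first bound follows by integration by parts. The second uses $0\le V-U\le\Lambda+\ln_+g$ and $(\ln_+g)^2\le2g$.

### Similarity variables

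Put $u=Te^{-\sigma}$ and let a dot denote $d/d\sigma$. Define

$$\phi=V+\tfrac12\ln u,\qquad h=e^\phi,\qquad q=h-1.$$

Split $K=1/(2\sqrt t)+K_1$. By (K), $K_1(0)=0$ and $|K_1'|\le CK$. The singular part of $K*g$ becomes the convolution in $\sigma$ of $h$ with

$$k(v)=\frac1{2\sqrt{1-e^{-v}}}=\sum_{n\ge0}k_ne^{-nv},\qquad k_n=\frac{1}{2\cdot4^{n}}\binom{2n}n.$$

Here $k_0=\frac12$, $k_n\le n^{-1/2}$, and $\sum_{n\ge1}k_n/n=\int_0^\infty(k-\frac12)dv=\ln2$. Equation (3) becomes

$$\phi=F+\sum_{n\ge0}k_nx_n,\qquad\dot x_n=q-nx_n, \tag{A4}$$

with $x_0(0)=0$, $x_n(0)=-1/n$ for $n\ge1$, and $F=U+K_1*g+\frac12\ln T+\ln2$.

By Eq. (A3), $F$ is bounded and

$$|\dot F|\le Cu(\Lambda+V-U),\qquad\int_0^\infty e^\sigma\dot F^2d\sigma\le C\Lambda^2. \tag{A5}$$

The bound on $A$ also shows that $x_0=2A-2\int_0^tK_1(T-s)g\,ds-\sigma$ is bounded above.

*Zero is a limit point of $\phi$ as $\sigma\to\infty$.* Otherwise, for some $\delta>0$, either $\phi\ge\delta$ or $\phi\le-\delta$ for all large $\sigma$. The first case gives $x_0\to\infty$, which is impossible. In the second case $h$ is bounded, so $\sum_{n\ge1}k_nx_n$ is bounded, while $x_0\to-\infty$ at least linearly. Then $h$ decays exponentially and $x_0=-\sigma+O(1)$. This makes $V$ bounded, contradicting blow-up.

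### Convergence

Define

$$Q=\tfrac12\sum_{n\ge1}nk_nx_n^2,\qquad P=\sum_{n\ge0}k_n\dot x_n^2\ge\tfrac12q^2,\qquad\mathcal L=e^\phi-1-\phi-Q.$$

Termwise differentiation is allowed. Indeed, $nx_n$ is locally bounded uniformly in $n$, and $\sum_{n\ge1}k_n|\dot x_n|\le h(0)k+k*|\dot h|$ is locally integrable. Equation (A4) gives

$$\dot{\mathcal L}=P+q\dot F\ge\tfrac12P-\dot F^2. \tag{A6}$$

Since $nx_n=q-\dot x_n$,

$$-\mathcal L\le Q\le\sum_{n\ge1}\frac{k_n}{n}(q^2+\dot x_n^2)\le2P.$$

Thus $\dot{\mathcal L}\ge-\mathcal L/4-\dot F^2$. With $\mathcal L(0)\ge-\frac12\ln2$ and Eq. (A5), this yields $\mathcal L\ge-C\Lambda^2e^{-\sigma/4}$.

Along a sequence on which $\phi\to0$ we have $\limsup\mathcal L\le0$. Integrating Eq. (A6) up to the points of that sequence gives

$$d(\sigma)^2:=\int_\sigma^\infty P\le C\Lambda^2e^{-\sigma/4}. \tag{A7}$$

Take norms in $L^2(\sigma,\infty)$ and let $b_n=\|\dot x_n\|$. Then $\sum k_nb_n^2=d^2$ and $\|q\|\le\sqrt2\,d$. For $n\ge1$,

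$$x_n(\sigma)^2\le2\|x_n\|b_n\le\frac2n(\|q\|+b_n)b_n.$$

The Cauchy–Schwarz and Hölder inequalities give

$$\sum_{n\ge1}\frac{k_nb_n}{\sqrt n}\le d\sqrt{\ln2},\qquad\sum_{n\ge1}\frac{k_n\sqrt{b_n}}{\sqrt n}\le\sqrt d\,\Big(\sum_{n\ge1}k_nn^{-2/3}\Big)^{3/4}.$$

The last series converges, so $\sum_{n\ge1}k_n|x_n(\sigma)|\le Cd(\sigma)$.

The remaining part of $\phi$ is $F+x_0/2$, whose derivative is $\dot F+q/2$. Applying Eqs. (A5) and (A7) on unit intervals bounds its total variation on $(\sigma,\infty)$ by $C\Lambda e^{-\sigma/8}$. It therefore converges, and its limit is zero because zero is a limit point of $\phi$. We conclude that

$$|\phi|\le C\Lambda e^{-\sigma/8},\qquad T\ge1/M,\qquad|\phi|\le Mu^{1/8}, \tag{A8}$$

where the second bound follows from the first at $\sigma=0$. This proves Theorem 1(a).

### Bound on the derivative

Let $\varpi(\sigma)=(1+\sigma^{-1/2})e^{-\sigma/8}$. We claim that

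$$|\dot\phi|\le M\varpi,\qquad\text{and in particular}\quad uV'\to\tfrac12. \tag{A9}$$

With $\tilde k=k-\frac12$,

$$\dot\phi=\dot F+q/2+h(0)\tilde k+\tilde k*\dot q.$$

The first three terms are bounded by $M\varpi$. In the last term, integrate by parts over lags $v>\delta$, where $\delta<1$. Use $|q|\le Me^{-\sigma/8}$ and $\tilde k+v|\tilde k'|\le Cv^{-1/2}e^{-v/2}$ to obtain

$$|\dot\phi(\sigma)|\le M\delta^{-1/2}\varpi(\sigma)+M\int_0^{\min(\delta,\sigma)}v^{-1/2}|\dot\phi(\sigma-v)|\,dv.$$

The integral operator on the right maps $\varpi$ to at most $C\sqrt\delta\,\varpi$. The ratio $|\dot\phi|/\varpi$ is bounded on bounded intervals. Choosing $\delta$ with $CM\sqrt\delta=\frac12$ and absorbing the last term proves Eq. (A9).

## APPENDIX B. Spike-time sensitivity

### The adjoint solution

We construct a solution of

$$z(s)=g(s)\int_s^TK(t-s)z(t)\,dt. \tag{B1}$$

In similarity variables this reads $z(\sigma)=\int_0^\infty G(\sigma,v)p(v)z(\sigma+v)dv$, where

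$$p(v)=e^{-v}k(v),\qquad G(\sigma,v)=e^{\phi(\sigma)}\kappa\big(Te^{-\sigma}(1-e^{-v})\big).$$

The function $p$ is a probability density with mean

$$-\frac12\int_0^1\frac{\ln y}{\sqrt{1-y}}dy=2-2\ln2=\frac2\gamma.$$

Let $S_j$ be the random walk with step density $p$ and $S_0=0$. Define

$$z(\sigma)=\gamma\Big\langle\prod_{j\ge0}G(\sigma+S_j,\,S_{j+1}-S_j)\Big\rangle. \tag{B2}$$

By Eq. (A8), the logarithm of the product is at most $C\Lambda e^{-\sigma/8}\Sigma$ in modulus, where $\Sigma=\sum_je^{-S_j/8}$.

All exponential moments of $\Sigma$ are finite. To see this, let $N_l$ count the visits of the walk to $[l,l+1)$. Each $N_l$ is stochastically dominated by $N_0$. For every $\lambda>0$ we have $\Pr(N_0>n)\le e^\lambda\langle e^{-\lambda S_1}\rangle^n$, so $N_0$ has all exponential moments. Now apply Jensen's inequality to $\Sigma\le\sum_le^{-l/8}N_l$.

It follows that $z$ is positive, continuous and bounded, and that it tends to $\gamma$. Conditioning on the first step shows that it solves Eq. (B1). By Eq. (A9) we may differentiate under the average, which gives

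$$|\dot z|\le M\varpi(\sigma)\big\langle\Sigma\exp(C\Lambda e^{-\sigma/8}\Sigma)\big\rangle.$$

Hence $z$ is absolutely continuous on $[0,T]$.

Let $u_*\ge1/M$ be the value of $u$ at $\sigma=1+8\ln\Lambda$. On the final stretch $u\le u_*$, these formulas give

$$1/C\le z\le C,\qquad|z-\gamma|\le Mu^{1/8},\qquad\int_{T-u_*}^T|z'|\,dt\le M. \tag{B3}$$

*Proof of Theorem 1(c).* Equation (B3) gives $\|z\|_1\ge1/M$. On $[0,T-u_*]$ we have $g\le M$ and $\int|V'|\le M$. For $s$ in this interval, split Eq. (B1) at $t=s+\delta$ with $\delta<u_*$. Since $K$ is nonincreasing,

$$z(s)\le M\big(\sqrt\delta\,\|z\|_\infty+K(\delta)\|z\|_1\big),$$

$$|z'(s)|\le\big(|V'(s)|+MK(\delta)\big)\|z\|_\infty+M\int_0^\delta K(v)|z'(s+v)|\,dv.$$

Take the supremum of the first inequality and the integral of the second, and add the contributions of Eq. (B3). For $\delta=e^{-C\Lambda}$ with $C$ large, the terms proportional to $\sqrt\delta$ can be absorbed. This gives $\|z\|_\infty+\|z'\|_1\le M\|z\|_1$.

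### A flux identity

Suppose that $Y$ is locally integrable on $[b,T)$, that $f$ is integrable, and that

$$Y(t)=f(t)+\int_b^tK(t-s)g(s)Y(s)\,ds.$$

If $uY$ has a finite limit at $T$, then

$$\int_b^Tzf\,dt=2\lim_{t\to T}uY. \tag{B4}$$

Indeed, Fubini's theorem and Eq. (B1) give

$$\begin{aligned}\int_b^tzf&=\int_b^tg(s)Y(s)\int_t^TK(t'-s)z(t')\,dt'\,ds\\&=\int_{\sigma(b)}^{\sigma}(uY)(\sigma')\int_{\sigma-\sigma'}^\infty G(\sigma',v)p(v)z(\sigma'+v)\,dv\,d\sigma'.\end{aligned}$$

As $\sigma\to\infty$, bounded values of $\sigma'$ contribute nothing, while $G\to1$ and $z\to\gamma$. The limit is $\gamma\lim uY$ times the mean of $p$, which proves Eq. (B4).

Equations (B2) and (B4) use only the continuity of $\phi$ and the first bound in Eq. (A8). They therefore remain valid when $g$ is replaced by any $e^{\bar\phi}/\sqrt u$ for which $\bar\phi$ has these two properties.

### Differentiability of the spike time

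Let $U_1=U+w$, where $w\to0$ uniformly with $w'$ bounded. A subscript 1 marks the perturbed quantities.

*Continuity.* Lower semicontinuity gives $\liminf T_1\ge T$. Suppose that $T_1\ge T+3\delta$ along a sequence, with $T+3\delta<L$. Add to $U_1$ a fixed smooth function that vanishes on $[0,T+\delta]$. Make it so large on $[T+2\delta,T+3\delta]$ that Eq. (A2) forces blow-up by $T+3\delta$.

The modified solutions agree with $V_1$ on $[0,T]$ and blow up in $[T+\delta,T+3\delta]$. Theorem 1(a) therefore bounds $V_1$ uniformly on $[0,T]$. This contradicts $V_1\to V$ on $[0,T)$, so $T_1\to T$.

*The derivative.* Put $\rho=T_1/T$ and $\tilde V(t)=V_1(\rho t)+\frac12\ln\rho$. Then

$$\tilde V=U_1(\rho t)+\tfrac12\ln\rho+K_\rho*e^{\tilde V},\qquad K_\rho(t)=\frac{\kappa(\rho t)}{2\sqrt t}. \tag{B5}$$

The difference $Y=\tilde V-V=\phi_1-\phi$ is uniformly bounded and tends to zero pointwise. In particular $e^{\tilde V}\to g$ in $L^1$. Setting $\bar g=\int_0^1e^{V+sY}ds$, we have $Y=f+K*(\bar gY)$, where uniformly in $t$

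$$f=w(\rho t)+(\rho-1)\big(f_0+o(1)\big),\qquad f_0=tU'+\tfrac12+\big(\tfrac12\sqrt t\,\kappa'\big)*g.$$

The function $\ln(\sqrt u\,\bar g)$ lies between $\phi$ and $\phi_1$. Equation (B2) therefore defines an adjoint solution $\bar z$ for $\bar g$, and $\bar z\to z$ boundedly by dominated convergence. Since $uY\to0$, Eq. (B4) gives $\int\bar zf=0$.

To evaluate $\int zf_0$, set $w=0$ in Eq. (B5), regard $\rho$ as a free parameter, and differentiate at $\rho=1$. The function $Y_0=tV'+\frac12$ then satisfies $Y_0=f_0+K*(gY_0)$. By Eq. (A9), $uY_0\to T/2$, so $\int zf_0=T$. Hence

$$(\rho-1)\big(T+o(1)\big)=-\int_0^T\bar z(t)w(\rho t)\,dt=-\int_0^Tzw\,dt+o(\|w\|_\infty).$$

This proves Theorem 1(b). The same dominated convergence shows that $z$, extended by zero, varies continuously in $L^1$ under these perturbations.

## APPENDIX C. Response to weak oscillations

Now take $\Lambda=C(1+\|W\|_{C^1})$, and let constants also depend on $\psi$ and $\tau_r$. A trial contains at most $1+L/\tau_r$ spikes. On the event $t_n<L$, let $z_j$ be the sensitivity on $[a_{j-1},t_j]$ and set $Z_n=\prod_{j\le n}\|z_j\|_1$.

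By Appendix B, the spike times are continuously differentiable along finite-dimensional families of $C^1$ inputs. Displacing an earlier spike shifts the starting time and the afterpotentials of the $n$th interval. The resulting partial derivative of $t_n$ is at most $C\Lambda(1+\|z_n\|_1)\le M\|z_n\|_1$ in modulus. By the chain rule, the derivative in the direction $w$ is

$$\delta t_n=-\sum_{j\le n}B_{nj}\int z_jw\,dt,\qquad B_{nn}=1, \tag{C1}$$

where the $B_{nj}$ do not depend on $w$. Theorem 1(c) gives

$$|B_{nj}|\big(\|z_j\|_\infty+\|z_j'\|_1\big)\le MZ_n. \tag{C2}$$

### Integrability of the sensitivities

The product $Z_n$ can be very large for a trajectory that lingers near threshold. The following lemma shows that such trajectories are correspondingly rare.

**Lemma.** *On $t_n<L$ the vector $(t_1,\dots,t_n)$ has a density. For every constant $C$ and every variable $\xi$ jointly Gaussian with $W$,*

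$$\big\langle Z_n\,e^{C\Lambda+|\xi|}\,;\,t_n<L\big\rangle<\infty. \tag{C3}$$

*Proof.* The Cameron–Martin space of $W$ contains the restriction of every function whose squared Fourier transform is integrable against the reciprocal spectral density [19]. There are mollifiers of arbitrarily small support whose Fourier transforms are $O(e^{-|\omega|^{3/4}})$. By (G), the space thus contains smooth cut-off functions for any interval, and also $\cos\omega t$ and $\sin\omega t$ on $[0,L]$.

Divide $\{t_n<L\}$ into finitely many events of the form $\{t_j\in[b_j,b_j+\tau_r/2)\text{ for all }j\le n\}$. On one such event, $[a_{j-1},t_j]$ lies in

$$J_j=[b_{j-1}+\tau_r,\ b_j+\tau_r/2],\qquad b_0=-\tau_r.$$

These closed intervals are disjoint. Choose Cameron–Martin functions $e_j$ equal to one on $J_j$ and to zero on the other intervals. We can write $W=W^\perp+\sum_j\zeta_je_j$, where $\zeta$ is a nondegenerate Gaussian vector independent of $W^\perp$.

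Fix $W^\perp$ and consider the map $\zeta\mapsto(t_1,\dots,t_n)$ on the event. By Eq. (C1) its Jacobian is triangular, with determinant $\pm Z_n\ne0$. This gives the density.

The map is also injective there. If two values of $\zeta$ give the same spike times, their forcings on each interval differ by a constant. That constant must vanish, because adding a positive constant strictly advances the spike. The change-of-variables formula now gives

$$\int_{\rm event}Z_n\,d\zeta\le(\tau_r/2)^n.$$

Finally, $C\Lambda+|\xi|\le C'(1+\|W^\perp\|_{C^1}+|\xi^\perp|+|\zeta|)$, where $\xi^\perp$ is the part of $\xi$ independent of $\zeta$. The density of $\zeta$ times $e^{C'|\zeta|}$ is bounded. The remaining factor is integrable by Fernique's theorem. ∎

### High-frequency asymptotics

Let $\Psi(W)=\sum_n\chi(t_n)e^{-i\omega t_n}$, and take $w=\cos\omega t$ or $\sin\omega t$. The function $\epsilon\mapsto\Psi(W+\epsilon w)$ is $C^1$, because $\chi$ vanishes near $L$. Its derivative $\delta\Psi(W)$ at zero is bounded by $(1+|\omega|)M\sum_{t_n<L}Z_n$.

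The Cameron–Martin formula gives

$$\langle\delta\Psi(W+\epsilon w)\rangle=\big\langle\delta\Psi(W)\,e^{\epsilon\xi-\epsilon^2\langle\xi^2\rangle/2}\big\rangle$$

for a centred Gaussian variable $\xi$, and likewise for $|\delta\Psi|$. By Eq. (C3), both averages are finite and continuous in $\epsilon$. Fubini's theorem then shows that $\langle\Psi\rangle$ is differentiable, with derivative $\langle\delta\Psi\rangle$.

Insert Eq. (C1) with $w=e^{i\omega t}$ and integrate by parts. In the scaled units,

$$\begin{aligned}\frac{\hat r}{\hat W}=\sum_{j\le n}\Big\langle&\Big(\chi(t_n)-\frac{\chi'(t_n)}{i\omega}\Big)B_{nj}\,e^{-i\omega t_n}\\&\times\Big[\gamma e^{i\omega t_j}-z_j(a_{j-1})e^{i\omega a_{j-1}}-\int z_j'e^{i\omega t}dt\Big]\Big\rangle.\end{aligned}$$

By Eqs. (C2) and (C3), every term has an integrable bound that is uniform for $\omega\ge1$. The terms containing $\chi'$ are $O(1/\omega)$. Those containing $z_j'$ tend to zero by the Riemann–Lebesgue lemma and dominated convergence.

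Apart from the first boundary term with $j=n$, each remaining term has the form $\langle Xe^{i\omega(t_l-t_n)}\rangle$ with $l<n$, or $\langle Xe^{-i\omega t_n}\rangle$, up to a deterministic phase. Here $X$ is integrable and does not depend on $\omega$. Since the spike times have a joint density, these terms also vanish by the Riemann–Lebesgue lemma.

What survives is $\gamma\langle\sum_n\chi(t_n)\rangle=\gamma\bar r$. This proves Theorem 2.

## APPENDIX D. Response to a step in presynaptic rates

### The added input and the constant $\beta$

Because $\delta\alpha_{\rm s}\ge0$, the perturbed passive voltage has the law of $W+w$, where $w$ is Gaussian, independent of $W$ and zero before $t_0$. In this subsection time is measured from $t_0$.

The centred part of $w$ is a sum of independent terms obeying $\tau_{\rm s}w_{\rm s}'+w_{\rm s}=\mathcal E_{\rm s}\sqrt{\lambda_{\rm s}\delta\alpha_{\rm s}}\,y_{\rm s}$. Here $y_{\rm s}$ is the response of the cable to white noise, with

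$$\langle y_{\rm s}(t)y_{\rm s}(t')\rangle=\frac12\int_{|t-t'|}^{t+t'}\frac{e^{-v/\tau_v}}{\sqrt{4\pi Dv}}\,dv.$$

The increments of $y_{\rm s}$ have variance at most $C|t-t'|^{1/2}$. By the Dudley and Borell inequalities [19], $\varepsilon^{-1/4}\sup_{[0,3\varepsilon]}|w'|$ has Gaussian tails uniformly in $\varepsilon$.

It follows that $\varepsilon^{-5/4}w(\varepsilon\,\cdot)$ converges in law in $C[0,1]$, with bounded moments, to a multiple of a centred Gaussian process $X$. This process is defined by $X(0)=0$ and

$$\langle X'(t)X'(t')\rangle=\sqrt{t+t'}-\sqrt{|t-t'|}.$$

Integrating this covariance, and the equation for the mean, gives Eq. (5).

On $L^2(0,\infty)$ define

$$(\mathcal Kf)(u)=\frac12\int_u^\infty\frac{f(u')\,du'}{\sqrt{u'(u'-u)}}. \tag{D1}$$

The isometry $f\mapsto e^{-\sigma/2}f(e^{-\sigma})$ turns $\mathcal K$ into convolution with $e^{-v/2}k(v)$. Its Fourier multiplier is

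$$m(y)=\sum_{n\ge0}\frac{k_n}{n+\frac12+iy}=\frac{\sqrt\pi\,\Gamma(\frac12+iy)}{2\,\Gamma(1+iy)}.$$

We have $m(0)=\pi/2$, ${\rm Im}\,m\ne0$ for $y\ne0$, and $m\to0$ at infinity. Thus $\mathcal R=(1-\mathcal K)^{-1}$ is bounded, and it commutes with dilations. Let $X_1(u)=X(1-u)$ for $u<1$ and zero otherwise, and set

$$\beta=\frac\gamma2\,\frac{\langle\|\mathcal RX_1\|_2^2\rangle}{\langle\|X_1\|_2^2\rangle}. \tag{D2}$$

The Cauchy–Schwarz inequality gives $|m|^2\le m(0)\,{\rm Re}\,m<2\,{\rm Re}\,m$. Hence $|1-m|<1$, and so $\beta>\gamma/2$.

### Displacement of a spike to second order

Restrict to the event on which $\|W\|_{C^1}$, $\|w\|_{C^1}$ and $\varepsilon^{-1/4}\sup_{[t_0,t_0+3\varepsilon]}|w'|$ are all at most $|\ln\varepsilon|^{2/3}$. Its complement has probability $O(\varepsilon^n)$ for every $n$. On this event $M=\varepsilon^{-o(1)}$, and we write $\tilde O$ for bounds that hold up to such a factor. On $[t_0,t_0+3\varepsilon]$ we have $w=\tilde O(\varepsilon^{5/4})$ and $w'=\tilde O(\varepsilon^{1/4})$.

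The spike trains for $W$ and $W+w$ agree up to $t_0$. Let $T$ and $T+\theta$ be their next spikes, and put the time origin at the common start of that interspike interval. Suppose that one of these spikes occurs by $t_0+\varepsilon$.

*First-order bound.* Apply Theorem 1(b) along $U+sw$ for $0\le s\le1$. By Eq. (B3), the spike time moves at speed $\tilde O(\varepsilon^{9/4})$ for as long as it stays below $t_0+2\varepsilon$. It therefore stays there, and

$$\theta=\tilde O(\varepsilon^{9/4}).$$

*An exact identity.* Put $\ell=\sqrt\varepsilon$ and $b=T-\ell$. For small $\varepsilon$, Eq. (A8) gives $T/2<b\pm\theta<t_0$. On $[b,T)$ define $Y(t)=V_1(t+\theta)-V(t)$, where $V_1$ is the perturbed voltage. Applying Eq. (A8) to both solutions gives $Y=\tilde O(\varepsilon^{1/16})$. Subtracting their equations gives

$$Y(t)=w(t+\theta)+f(t)+\int_b^tK(t-s)g(s)\big(e^{Y(s)}-1\big)ds, \tag{D3}$$

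where, with $K=0$ at negative arguments,

$$f(t)=\int_0^\theta\Xi(t+v,b+v)\,dv,\qquad\Xi(t,b)=U'(t)+g(0)K(t)+\int_0^bK(t-s)g'(s)\,ds.$$

Equations (B1) and (B4) turn Eq. (D3) into

$$\int_b^Tz\,\big[w(t+\theta)+f+e^Y-1-Y\big]dt=0. \tag{D4}$$

*The term containing $f$.* Equations (A1), (A9) and (B4) give $\int_b^Tz(t)\Xi(t,b)dt=1$. Equation (A9) also gives

$$|g'(s)|\le M\big[(T-s)^{-3/2}+s^{-1/2}\big],$$

so $|\Xi|\le M/\ell$ throughout the relevant range.

Translating $z\mathbf 1_{[b,T]}$ by $v$ changes it by at most $M|v|$ in $L^1$, by Eq. (B3). Changing the second argument of $\Xi$ by $v$ changes $\int_b^Tz\,\Xi$ by at most $M|v|\ell^{-3/2}\sqrt\ell$. Hence

$$\int_b^Tzf\,dt=\theta+\tilde O(\theta^2/\ell)=\theta+\tilde O(\varepsilon^4),\qquad\|f\|_2=\tilde O(\varepsilon^2).$$

*The quadratic term.* Regard $Y$ as a function of $u$, extended by zero for $u>\ell$, and let $w_T(u)=w(T-u)$. The integrand in Eq. (D3) equals that of $\mathcal KY$ times $1+\tilde O(\varepsilon^{1/16})$. Replacing $w(t+\theta)$ by $w(t)$ costs $\tilde O(\varepsilon^3)$ in $L^2$. Since $\mathcal K$ has a positive kernel and $\mathcal K$ and $\mathcal R$ are bounded,

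$$\|Y-\mathcal Rw_T\|_2\le\tilde O(\varepsilon^{1/16})\|Y\|_2+\tilde O(\varepsilon^2).$$

Using $\|w_T\|_2=\tilde O(\varepsilon^{7/4})$ and Eq. (B3), we obtain

$$\int_b^Tz\,(e^Y-1-Y)\,dt=\frac\gamma2\|\mathcal Rw_T\|_2^2+\tilde O(\varepsilon^{7/2+1/16}).$$

*The term containing $w$.* We have $z=\gamma+\tilde O(\varepsilon^{1/8})$ wherever $w(t+\theta)-w(t)$ is nonzero. Therefore

$$\int_b^Tz\,w(t+\theta)\,dt=\int zw\,dt+\gamma\theta w(T)+\tilde O(\varepsilon^{7/2+1/8}).$$

Let $I(T)=\int_{t_0}^Tw\,dt$. Substituting the three estimates into Eq. (D4) gives first $\theta=-\gamma I(T)+\tilde O(\varepsilon^{9/4+1/8})$, and then

$$\theta=-\int zw\,dt+\gamma^2I(T)w(T)-\frac\gamma2\|\mathcal Rw_T\|_2^2+\tilde O(\varepsilon^{7/2+1/16}). \tag{D5}$$

### Averaging

Taylor expansion and Eq. (D5) give

$$\begin{aligned}\chi_\varepsilon(T+\theta)-\chi_\varepsilon(T)={}&-\chi_\varepsilon'(T)\Big[\int zw\,dt+\frac\gamma2\|\mathcal Rw_T\|_2^2\Big]+\frac{\gamma^2}2\big(\chi_\varepsilon'I^2\big)'(T)\\&+\tilde O(\varepsilon^{5/2+1/16})\,\mathbf 1_{\{T\le t_0+2\varepsilon\}}.\end{aligned}$$

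This also holds when neither spike occurs by $t_0+\varepsilon$, since all the explicit terms then vanish.

For $2\varepsilon<\tau_r$, each train has at most one spike in $(t_0,t_0+2\varepsilon]$. The average of the left side is therefore the left side of Eq. (6), and $T$ has density $r$ on this window. At a Lebesgue point,

$$\int_{t_0}^{t_0+2\varepsilon}|r-r(t_0)|\,dt=o(\varepsilon).$$

In particular the error term averages to $o(\varepsilon^{7/2})$.

Now average over $w$ with $W$ fixed. By the Cauchy–Schwarz inequality, removing the restriction on $w$ costs less than any power of $\varepsilon$. Since $z$ and $T$ depend only on $W$, Eq. (B3) and the scaling limit of $w$ give, uniformly for $T\le t_0+\varepsilon$,

$$\Big\langle\int zw\,dt\Big\rangle=\gamma\int_{t_0}^T\mu\,dt+o(\varepsilon\mu_\varepsilon),\qquad\frac\gamma2\big\langle\|\mathcal Rw_T\|_2^2\big\rangle=\beta\int_{t_0}^T\nu\,dt+o(\varepsilon^{7/2}).$$

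The leading terms now depend on $W$ only through $T$. We may remove the restriction on $W$ and replace the density of $T$ by $r(t_0)$, at a cost $o(\varepsilon\mu_\varepsilon+\varepsilon^{7/2})$. The term $(\chi_\varepsilon'\langle I^2\rangle)'$ is $O(\varepsilon^{5/2})$ and has zero integral. Integrating the other two terms by parts gives Eq. (6), which proves Theorem 3.
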